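# WEAK CLUSTER POINTS OF SAMPLE SOLUTIONS TO CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** King and Wets proved that, for convex stochastic programs on a separable reflexive space with an integrable subgradient and mild regularity, weak limits of subsequences of sample solutions are almost surely optimal. We determine how far this extends to cluster points in the weak topology. Under their hypotheses the extension fails in every such space of infinite dimension: the sample solutions can be unique and weakly dense, although the true solution is a single point. A moment condition on the subgradient restores the conclusion for all programs exactly when it implies a moment of some order $p>1$ and the space has nontrivial type. In infinite-dimensional Hilbert space, for each $k\ge4$, the order $(k-1)/(k-2)$ is the exact threshold at which $k$ linear functionals always suffice to separate a nonoptimal point from the tail of the solution sequence.

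**Keywords:** epi-convergence, statistical consistency, weak topology, plank theorems, Rademacher type

## 1. Introduction

Consider the convex stochastic program

$$(1.1)\qquad \text{minimize } Ef(x):=\int f(x,\xi)\,P(d\xi)\ \text{ over } x\in X,$$

on a real separable reflexive Banach space $X$, and its approximation from independent observations,

$$(1.2)\qquad \text{minimize } E^\nu f(x):=\frac1\nu\sum_{i=1}^\nu f(x,\xi_i)\ \text{ over } x\in X.$$

King and Wets [1; Theorem 3.4] showed that $E^\nu f$ Mosco-epi-converges to $Ef$ almost surely. Their main hypothesis is that $f$ has an integrable subgradient $\bar u(\xi)$ at one point. They concluded that the weak cluster points of every sequence of solutions to (1.2) solve (1.1), and they did not assume these solutions to be bounded.

The set limits in [1] are sequential, so a cluster point there is the weak limit of a subsequence. For bounded sequences this is the same as a cluster point in the weak topology. For unbounded sequences it is not, and the following question remains. If $x$ is not optimal, can finitely many linear measurements distinguish $x$ from all late sample solutions?

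The answer is no. In every infinite-dimensional $X$ we construct a convex integrand with an integrable Lipschitz constant such that (1.1) and all the problems (1.2) have unique solutions, and the sample solutions are almost surely *weakly dense in $X$*. We also find exactly which conditions $E\Phi(\|\bar u\|)<\infty$, with $\Phi$ nondecreasing and $\Phi(t)\ge t$, exclude nonoptimal cluster points in infinite dimensions.

* Finitely many measurements always suffice if and only if $X$ has nontrivial type and $\Phi$ eventually dominates a power $t^p$ with $p>1$.
* In Hilbert space, $k\ge4$ measurements always suffice if and only if $\Phi$ eventually dominates a positive multiple of $t^{(k-1)/(k-2)}$.

Thus under a moment of order $p\in(1,2)$, the number of measurements needed in Hilbert space is exactly $1+\lceil p/(p-1)\rceil$.

Later epigraphical laws of large numbers, such as those of Artstein and Wets [2] and Hess [3], dispense with convexity. Terán [4] strengthens the underlying law for random sets, and Milz and Surowiec [5] treat risk-averse problems in infinite dimensions. The resulting conclusions about minimizers concern convergent subsequences. Examples of Shalev-Shwartz, Shamir, Srebro and Sridharan [6], V. Feldman [7], and Burla and Livni [8] show that sample solutions can have poor true cost. Those solutions lie in a ball, where [1] rules out nonoptimal weak cluster points. We know of no earlier result, positive or negative, on the question above.

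The closest work is deterministic. Using Ball's complex plank theorem [9], Kadets [10] proved that an infinite-dimensional Hilbert space contains a sequence with norms $a_\nu>0$ and weak cluster point $0$ if and only if $\sum a_\nu^{-2}=\infty$. Shkarin [11] uses random functionals to prove weak closedness, and N. Feldman [12] studies density as seen by a fixed number of functionals. A criterion on norms does not settle our question. Sampling error of size $\nu^{-1/2}$ only forces a misleading solution to have norm of order $\sqrt\nu$, and $\sum1/\nu$ diverges. We use instead the dependence between successive sample means.

Section 2 contains definitions and two tools. Section 3 proves the positive results. The weakly dense example is constructed in Section 4. Section 5 treats spaces of trivial type and assembles the characterizations.

## 2. Cluster Points and Affine Minorants

Throughout, $P$ is complete and $f$ is a random l.sc. convex function as in [1]. We assume:

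(2.1) *there are a point $\bar x$ with $Ef(\bar x)$ finite and a measurable selection $\bar u(\xi)\in\partial f(\bar x,\xi)$ with $E\|\bar u\|<\infty$.*

The theorem in [1] has two further hypotheses. One is lower semicontinuity of $Ef$, which follows from Proposition 2.2. The other holds whenever each $f(\cdot,\xi)$ is finite and continuous, as in all our examples. We write $|\cdot|$ for the Euclidean norm, and $p_k=(k-1)/(k-2)$ for $k\ge3$.

**Definition 2.1.** A point $x$ is a *$k$-cluster point* of $\{x^\nu\}$ if $\liminf_\nu|V(x^\nu-x)|=0$ for every continuous linear $V:X\to\mathbb R^k$. It is a *weak cluster point* if this holds for all $k$.

The latter is the usual topological notion, and we use the term only in this sense from now on.

Call a measurable pair $(a(\xi),u(\xi))\in\mathbb R\times X^*$ a *minorant* if $a$ is integrable, $\|u\|\le\|\bar u\|+\text{const}$, and $f(\cdot,\xi)\ge a(\xi)+\langle u(\xi),\cdot\rangle$ almost surely.

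**Proposition 2.2.** *There is a countable family of minorants over which $Ef(x)=\sup\,[Ea+\langle Eu,x\rangle]$ for all $x\in X$.*

**Proof.** One minorant is $(f(\bar x,\cdot)-\langle\bar u,\bar x\rangle,\bar u)$. A Castaing representation of $\operatorname{epi}f^*(\cdot,\xi)$, cf. [13], gives measurable pairs with $f(x,\xi)=\sup_n[a_n(\xi)+\langle u_n(\xi),x\rangle]$. For each $n$ and each integer $r$, replace $(a_n,u_n)$ by the first minorant on the set where $|a_n|+\|u_n\|>r$. This gives a sequence of minorants whose affine functions $\ell_1,\ell_2,\dots$ have supremum $f$.

By monotone convergence, $Ef(x)=\sup_nE\max_{i\le n}\ell_i(x,\cdot)$. For fixed $x$ and $n$, selecting the first maximizing index defines another minorant. So the formula holds with the supremum over all minorants. The Lindelöf property, applied to the open strict hypographs in $X\times\mathbb R$, yields a countable subfamily with the same supremum. □

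The next lemma is of plank type. Its proof adapts the variational argument of Ball [9] and Ortega-Moreno [14], with a smoothed Newtonian potential in place of the logarithm.

**Lemma 2.3.** *Let $X$ be a Hilbert space, $q\ge3$, and $\varphi(s)=(1+|s|^2)^{-(q-2)/2}$ on $\mathbb R^q$. Suppose that nonzero vectors $z^\nu$ and a continuous linear $V_0:X\to\mathbb R^q$ satisfy*

$$\sum_\nu\|z^\nu\|^{-2}\varphi(V_0z^\nu)<\infty .$$

*Then some continuous linear $V:X\to\mathbb R^q$ has $|Vz^\nu|\ge1$ for all $\nu$.*

**Proof.** Let $V_n$ minimize the coercive, weakly l.sc. function

$$\Psi_n(V)=\|V\|_{HS}^2+2^{q+2}\sum_{\nu\le n}\|z^\nu\|^{-2}\varphi(Vz^\nu).$$

Comparison with $V_0$ shows that $\{V_n\}$ is bounded. Fix $\mu\le n$ and put $h=z^\mu/\|z^\mu\|$. The function $s\mapsto\Psi_n(V_n+s\langle h,\cdot\rangle)$ has nonnegative Laplacian at $0$. Since

$$\Delta\varphi(s)=-q(q-2)(1+|s|^2)^{-(q+2)/2}<0,$$

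we may drop the terms with $\nu\ne\mu$ and obtain

$$2^{q+2}q(q-2)(1+|V_nz^\mu|^2)^{-(q+2)/2}\le2q.$$

Hence $|V_nz^\mu|\ge1$. Take for $V$ the weak limit of a subsequence. □

## 3. Separation by Finitely Many Functionals

A Banach space has *type* $p\in(1,2]$ if $E\|\sum W_i\|^p\le C\sum E\|W_i\|^p$ for all finite families of independent centered random vectors. It then has every smaller type. It has *nontrivial type* if it has some type $p>1$.

**Proposition 3.1.** *Let $w_1,w_2,\dots$ be i.i.d. centered vectors in $X^*$ with $E\|w_1\|^p<\infty$, where $1<p\le2$, and let $p'=p/(p-1)$. Suppose that either*

(i) *$X$ is a Hilbert space and $q=p'$ is an integer, $q\ge3$; or*

(ii) *$X^*$ has type $p$ and $q$ is an integer, $q>p'$.*

*Then the following holds with probability one. Whenever vectors $z^\nu$, indexed by any set of positive integers, satisfy $\langle w_1+\dots+w_\nu,z^\nu\rangle\ge\nu$, there is a continuous linear $V:X\to\mathbb R^q$ with $|Vz^\nu|\ge1$ for all but finitely many of these indices.*

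**Proof.** For $0\le j\le m$, let $\mathcal D_{mj}$ be the partition of $\{1,\dots,2^m\}$ into intervals of length $2^{m-j}$. Put $w_I=\sum_{i\in I}w_i$.

If $2^{m-1}<\nu\le2^m$, binary expansion splits $\{1,\dots,\nu\}$ into intervals of decreasing lengths, at most one from each $\mathcal D_{mj}$. As $\sum(j+1)^{-2}<2$, one of them, $I=I(\nu)\in\mathcal D_{mj}$, satisfies

$$(3.1)\qquad \langle w_I,z^\nu\rangle\ge\frac{2^m}{4(j+1)^2}.$$

For given $m$, an interval $I$ serves at most $|I|$ indices, because $0\le\nu-\max I<|I|$.

*Case* (i). Let $B_{mj}=\sum_{I\in\mathcal D_{mj}}\|w_I\|^2$. We claim that almost surely

$$(3.2)\qquad \sum_{m,j}(j+1)^{-2}\,2^{-2m/p}B_{mj}<\infty.$$

We truncate as in the Marcinkiewicz–Zygmund law: let $w_i^{(m)}=w_i1\{\|w_i\|\le2^{m/p}\}$. Since $\sum_m2^mP\{\|w_1\|>2^{m/p}\}<\infty$, truncation almost surely changes $B_{mj}$ for only finitely many $m$. After truncation, $B_{mj}$ has expectation at most $2^mE\|w_1^{(m)}\|^2+4^m\|Ew_1^{(m)}\|^2$. Summing geometric series, and using $1<p<2$ and $Ew_1=0$, we get

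$$\sum_m2^{m(1-2/p)}E\|w_1^{(m)}\|^2\le CE\|w_1\|^p,\qquad \sum_m2^{m(1-1/p)}\|Ew_1^{(m)}\|\le CE\|w_1\|^p.$$

The terms of the second series are then also square summable, and (3.2) follows.

Fix a sample satisfying (3.2), and then any vectors $z^\nu$ as in the statement. With independent standard Gaussian vectors $\gamma_{mjI}\in\mathbb R^q$, put

$$V_0=\sum_{m,j}\ \sum_{I\in\mathcal D_{mj}}2^{-m/p}(j+1)^{-1}\gamma_{mjI}\langle w_I,\cdot\rangle.$$

By (3.2), the series converges in mean square for the Hilbert–Schmidt norm. By (3.1), $V_0z^\nu$ is an isotropic Gaussian vector whose coordinates have standard deviation at least $2^{m/q}/(4(j+1)^3)$. Since $\varphi(s)\le|s|^{-(q-2)}$, and again by (3.1),

$$E_\gamma\varphi(V_0z^\nu)\le C(j+1)^{3(q-2)}2^{-m(q-2)/q},\qquad \|z^\nu\|^{-2}\le16(j+1)^44^{-m}\|w_I\|^2.$$

Each $I\in\mathcal D_{mj}$ is used at most $2^{m-j}$ times, so

$$E_\gamma\sum_\nu\|z^\nu\|^{-2}\varphi(V_0z^\nu)\le C\sum_{m,j}2^{-j}(j+1)^{3q-2}\,2^{-2m/p}B_{mj}<\infty.$$

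Lemma 2.3 applies to some realization of $V_0$.

*Case* (ii). With $\theta_{mjI}$ independent of each other and of the sample, and uniform on $[-1,1]$, put

$$v=\sum_m2^{-m/p}(m+1)^{-3}\sum_{j}\sum_{I\in\mathcal D_{mj}}\theta_{mjI}w_I.$$

The inner double sum combines $w_1,\dots,w_{2^m}$ with coefficients bounded by $m+1$. By the type inequality, the $m$-th term has expected norm $O((m+1)^{-2})$. So for almost every sample the series converges for almost every $\theta$.

Fix such a sample, and then the $z^\nu$. Conditioning on all the $\theta$'s except the one attached to $I(\nu)$, we find from (3.1) that

$$P_\theta\{|\langle v,z^\nu\rangle|\le1\}\le4(m+1)^52^{-m/p'}.$$

Let $V$ consist of $q$ independent copies of $v$. As $q>p'$, we have $\sum_\nu P_\theta\{|Vz^\nu|\le1\}<\infty$, and the Borel–Cantelli lemma completes the proof. □

**Theorem 3.2.** *Assume (2.1) and $E\|\bar u\|^p<\infty$. Suppose that either*

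(i) *$X$ is a Hilbert space, $k\ge4$ and $p=p_k$; or*

(ii) *$X^*$ has type $p\in(1,2]$ and $k>1+p/(p-1)$.*

*Then, with probability one, every sequence $\{x^\nu\}$ and each of its $k$-cluster points $x$ satisfy*

$$(3.3)\qquad Ef(x)\le\limsup_\nu E^\nu f(x^\nu).$$

*In particular, with probability one, all $k$-cluster points of all sequences of minimizers of the $E^\nu f$ minimize $Ef$.*

**Proof.** Almost surely, for every minorant in the family of Proposition 2.2, we have $E^\nu a\to Ea$ and $E^\nu u\to Eu$, and Proposition 3.1 applies to $w_i=u(\xi_i)-Eu$ with $q=k-1$.

Suppose that (3.3) fails at a point $x$. Choose a minorant in the family for which $Ea+\langle Eu,x\rangle$ exceeds the right side of (3.3). Since $E^\nu a+\langle E^\nu u,x^\nu\rangle\le E^\nu f(x^\nu)$, there is $\varepsilon>0$ such that $z^\nu=(x-x^\nu)/\varepsilon$ satisfies $\langle E^\nu u,z^\nu\rangle\ge2$ for large $\nu$. For each such $\nu$,

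$$\langle Eu,z^\nu\rangle\ge1\qquad\text{or}\qquad\langle w_1+\dots+w_\nu,z^\nu\rangle\ge\nu.$$

Proposition 3.1 supplies $k-1$ functionals for the indices of the second kind. Together with $Eu$, they show that $x$ is not a $k$-cluster point.

For the last assertion, the scalar strong law along a minimizing sequence for $Ef$ gives $\limsup_\nu\inf E^\nu f\le\inf Ef$ almost surely. □

**Remark 3.3.** Inequality (3.3) fails for $k=3$, even in $\mathbb R^4$ with bounded data. Let $f((x_0,n),\xi)=|x_0|+\langle\xi,n\rangle$, with $\xi$ uniform on $\{-1,1\}^3$.

Fix a positive integer $M$ and $j\in\{1,2,3\}$. By Donsker's theorem and the Hewitt–Savage law, almost surely infinitely many $N$ have the following property: for all $\nu\in[N,2N]$, the $j$-th coordinate of $E^\nu\xi$ exceeds the sum of the absolute values of the other two by at least $M/\sqrt N$. During such a window let $x^\nu=(1,n)$, with $n$ running through a grid of at most $N$ points and mesh $O(1/M)$ on the square $\{-n_j=\|n\|_\infty=\sqrt N/M\}$. Then $E^\nu f(x^\nu)\le0$.

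Use disjoint windows for the different pairs $(M,j)$, leaving infinitely many other times. At those times let $x^\nu=(0,n)$, with $n$ running through a dense sequence so slowly that $E^\nu f(x^\nu)\to0$.

If $V:\mathbb R^4\to\mathbb R^3$ is singular on $\{0\}\times\mathbb R^3$, points of the first kind bring $Vx^\nu$ arbitrarily close to $V(1,0)$. Otherwise points of the second kind do. So $(1,0)$ is a 3-cluster point, although $Ef(1,0)=1$. These $x^\nu$ are not minimizers.

## 4. Weakly Dense Sequences of Solutions

We shall bring the sample solution near a prescribed point $y$, as seen by an unknown $V$, in one of two ways. Either the solution moves at no cost to a point $n$ with $Vn\approx Vy$, or a rare observation pays for a move to $y+n$ with $Vn\approx0$. The first lemma shows that $O(R^{k-1})$ trials of size $R$ are enough for all $V$ at once.

**Lemma 4.1.** *Given $k\ge3$, $b\ge0$ and $\delta>0$, there are $d$ and $C\ge2$ with the following property. For each $R\ge1$ there are sets $Z_0\subset\{\|n\|_\infty\le R\}$ and $Z_1\subset\{\|n\|_\infty=2R\}$ in $\mathbb R^d$, with at most $CR^{k-1}$ points in all, such that for every $k\times d$ matrix $A$ with columns of norm at most $1$, and every $a$ with $|a|\le b$,*

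$$|An-a|\le\delta\ \text{ for some } n\in Z_0,\qquad\text{or}\qquad|An|\le\delta\ \text{ for some } n\in Z_1.$$

**Proof.** Take $d\ge\max\{k,4kb/\delta\}$. Let $W$ be the set of $w$ with $\|w\|_\infty=1$ having at most $k-1$ coordinates outside $\{-1,0,1\}$. It is a finite union of cubes of dimension $k-1$. Hence $\rho W$ contains a $\delta/2$-net $N_\rho$ for the $\ell_1$ norm with $O((1+\rho)^{k-1})$ points.

Choose $\theta\in(0,1)$ with $(1-\theta)b\le\delta/2$. Let $Z_1=N_{2R}$. Let $Z_0$ consist of $0$ and the nets $N_{\rho_i}$ for those $\rho_i=R\theta^i$, $i\ge0$, that are at least $\theta\delta/d$. A geometric sum gives the bound on the number of points.

Suppose first that $a\in A[-R,R]^d$. If $|a|\le\delta$, take $n=0$. Otherwise $\rho=\min\{\|n\|_\infty\mid An=a\}$ lies in $(\delta/d,R]$. Take a minimizer with the fewest indices satisfying $|n_j|<\rho$. The corresponding columns are independent, since otherwise we could move along a dependence until another coordinate reaches $\pm\rho$. They do not span $\mathbb R^k$, since otherwise a small step toward a solution supported on them would decrease $\rho$. Thus $n=\rho w$ with $w\in W$. For $\rho_i\in(\theta\rho,\rho]$ we have $|A\rho_iw-a|\le\delta/2$, and a nearby point of $N_{\rho_i}$ works.

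If $a\notin A[-R,R]^d$, separation gives a unit vector $\eta$ with $R\sum_j|\langle\eta,A_j\rangle|\le b$, where the $A_j$ are the columns. The $k$ smallest terms of this sum total at most $kb/d$. Choose $w$ supported on these $k$ indices with $\|w\|_\infty=1$ and $Aw\in\mathbb R\eta$. Then $w\in W$ and $|A(2Rw)|\le2kb/d\le\delta/2$, so a nearby point of $Z_1$ works. □

A unique minimizer depends only on the empirical measure. To make it run through a list, we let it count distinct labels in the sample. The device is a variant of the spherical scoring rule [15].

**Lemma 4.2.** *Let $n(1),\dots,n(T)\in\mathbb R^d$ and $\delta>0$. Let $\mathcal S$ be the family of nonempty subsets of $\{1,\dots,M\}$ with at most $T$ elements, and put $v_S=(n(|S|),\delta e_S)\in\mathbb R^d\times\mathbb R^{\mathcal S}$. For all large $M$ there are $\sigma>0$ and finite polyhedral convex functions $\chi_1,\dots,\chi_M$ that are bounded below, vanish at $0$, have subgradients at $0$ summing to zero, and satisfy*

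$$\sum_{\ell\in S}\chi_\ell(v)\ge\sum_{\ell\in S}\chi_\ell(v_S)+\sigma\|v-v_S\|_1\qquad\text{for all } v \text{ and all } S\in\mathcal S.$$

**Proof.** Let $\lambda_\ell$ be the linear function of the second component determined by

$$\lambda_\ell(v_S)=\big(|S|/M-1_S(\ell)\big)\big/\sqrt{|S|}.$$

Then $\sum_\ell\lambda_\ell=0$, and

$$\sum_{\ell\in S}\lambda_\ell(v_{S'})=\frac{|S|\sqrt{|S'|}}{M}-\frac{|S\cap S'|}{\sqrt{|S'|}}.$$

The last fraction attains its maximum $\sqrt{|S|}$ only at $S'=S$, by a margin bounded below in terms of $T$ alone. So for large $M$, $v_S$ is the unique minimizer of $\sum_{\ell\in S}\lambda_\ell$ on $Q=\operatorname{co}(\{0\}\cup\{v_{S'}\mid S'\in\mathcal S\})$.

Put $\chi_\ell=\lambda_\ell+\Lambda\operatorname{dist}_1(\cdot,Q)$, where $\Lambda$ exceeds the $\ell_1$-Lipschitz constant of every $\lambda_\ell$. Then $\chi_\ell$ is bounded below, $\lambda_\ell\in\partial\chi_\ell(0)$, and $v_S$ is the unique global minimizer of $\sum_{\ell\in S}\chi_\ell$. A unique minimum of a polyhedral function is sharp, which gives $\sigma$. □

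**Theorem 4.3.** *Let $X$ be infinite-dimensional, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(t)\ge t$. Suppose that*

$$K=\{k\ge3\mid\liminf_{t\to\infty}\Phi(t)/t^{p_k}=0\}$$

*is nonempty. Then there is an integrand $f$ on a countable probability space such that:*

(a) *$f(\cdot,\xi)$ is convex and $L(\xi)$-Lipschitz, with $f(0,\xi)=0$ and $E\Phi(L)<\infty$;*

(b) *$0$ is the only minimizer of $Ef$;*

(c) *every $E^\nu f$ has exactly one minimizer $x^\nu$;*

(d) *with probability one, every point of $X$ is a $k$-cluster point of $\{x^\nu\}$ for every $k\in K$.*

*If $K$ contains every $k\ge3$, as it does for $\Phi(t)=t$, then $\{x^\nu\}$ is almost surely weakly dense.*

**Proof.** Take a Markushevich basis [16; 1.f.3], that is, a biorthogonal system $(e_j,e_j^*)$ in which the $e_j$ span a dense subspace and the $e_j^*$ separate points. Normalize so that $\|e_j\|=1$, and write $x_j=\langle e_j^*,x\rangle$.

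A *task* is a triple $(k,y,\delta)$, where $k\in K$, $y$ is a finite rational combination of the $e_j$, and $1/\delta$ is a positive integer. Assign tasks to *stages* $m=1,2,\dots$ so that each task occurs infinitely often and the $y$ of stage $m$ lies in $\operatorname{span}\{e_j\mid j<m\}$.

Stage $m$ will use the next finite interval $J_m$ of coordinates. Put $X_m=\operatorname{span}\{e_j\mid j\in J_1\cup\dots\cup J_m\}$. An observation belongs to stage $m$ with probability $\alpha_m$, and to stage $0$ with the remaining probability. The integrand is

$$(4.1)\qquad f(x,\xi)=\max\{0,\sup_mG_m(x)\}+g(x)+h(x,\xi),\qquad g(x)=\sum_j\kappa_j\psi(x_j),$$

where $\psi(t)=|t|+\sqrt{1+t^2}-1$. The ingredients will have these properties.

* The $G_m$ are convex and 3-Lipschitz, and $G_m(0)\le0$.
* We have $0<2\kappa_j\|e_j^*\|\le2^{-j}$, so $g$ is strictly convex and 1-Lipschitz.
* In stage $0$, $h=0$. In stage $m\ge1$, $h(\cdot,\xi)$ is one of finitely many convex functions of the coordinates in $J_m$, each bounded below and zero at $0$. Conditionally on the stage, it has a subgradient at $0$ with mean zero and a Lipschitz constant with mean at most $2$.

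We construct stage $m$, with task $(k,y,\delta)$, in Steps 1–4. Coordinates and observations of earlier stages are called *old*. Note that $y\in X_{m-1}$.

*Step 1: the starting time.* Consider the old part of the sample objective,

$$O^\nu(x)=\sum_{j\text{ old}}\kappa_j\psi(x_j)+\frac1\nu\sum_{i\le\nu,\ \xi_i\text{ old}}h(x,\xi_i).$$

The law of this process is already determined. By the strong law, the averaged old subgradients tend to zero, and the averaged old Lipschitz constants tend to a limit at most $\sum_{l<m}2\alpha_l\le1/2$. Since $\psi(t)\ge|t|$, there is an integer $\tau_m$ such that, with probability at least $1-2^{-m}$,

$$(4.2)\qquad O^\nu\ge0=O^\nu(0)\ \text{ and }\ O^\nu\text{ is 2-Lipschitz, for all }\nu\ge\tau_m.$$

Take $\tau_m>N_{m-1}$, where $N_{m-1}$ is the end time defined in Step 3 and $N_0=0$. Set $\alpha_m=2^{-m-2}/\tau_m$.

*Step 2: the function $G_m$.* Let $-b_m$ be the infimum of $h$ over the old stages. The set $B_m=\{x\in X_{m-1}\mid g(x)\le b_m\}$ is bounded and contains $0$. Choose $c\ge1$ with

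$$(4.3)\qquad c\ge2\|x-y\|\ \text{ for } x\in B_m,\qquad c\ge G_l(y)\ \text{ for } l<m.$$

Take $d$ and $C$ from Lemma 4.1 with $b=\|y\|$. Let $n=n(x)$ denote the first $d$ coordinates in $J_m$, and let $\beta$ bound the norms of their coordinate functionals. Let $\|x\|_m$ be the distance from $x$ to the subspace on which all old coordinates vanish. For $R\ge\max\{1,2c\beta\}$, to be chosen next, put

$$G_m(x)=2\|x-y\|_m+c\,\big(2\|n\|_\infty/R-3\big).$$

This function is 3-Lipschitz and nonpositive on $B_m$.

*Step 3: the scale.* Put

$$D=\lceil CR^{k-1}\rceil,\qquad T=8dD,\qquad N_m=2^mT/\alpha_m,\qquad H=2cN_m/R.$$

Then $5+\beta H\le C_1R^{k-2}$, with $C_1$ independent of $R$. So $\Phi(5+\beta H)/D$ is at most a constant times $\Phi(t)/t^{p_k}$, where $t=C_1R^{k-2}$. Because $k\in K$, we can fix $R$ so that

$$(4.4)\qquad\Phi(5+\beta H)\le D.$$

*Step 4: the observations.* Let $n(1),\dots,n(T)$ run through $Z_0\cup Z_1$ with period $D$. Apply Lemma 4.2, with $M$ so large that $T$ independent uniform labels in $\{1,\dots,M\}$ are distinct with probability at least $1-2^{-m}$. Complete $J_m$ with one coordinate for each $S\in\mathcal S$, and regard the $v_S$ as vectors of $X$.

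An observation of stage $m$ carries a uniform label $\ell$. Independently, with probability $1/D$, it is a *shock* $(j,s)$, uniform in $\{1,\dots,d\}\times\{-1,1\}$. Define

$$h(x,\xi)=\varepsilon\chi_\ell(x_{J_m})+\begin{cases}H\max\{-sn_j,-2R\}&\text{for a shock }(j,s),\\0&\text{otherwise,}\end{cases}$$

where $\varepsilon>0$ makes the first term 1-Lipschitz on $X$. Finally choose the $\kappa_j$, $j\in J_m$, so small that also $2\kappa_j\le\varepsilon\sigma/N_m$. Since (4.4) gives $\beta H\le D$, all the listed properties hold. This completes the construction.

*Step 5: assertions* (a)–(c). We may take $L=5+\beta H$ for a shock and $L=5$ otherwise. By (4.4), $E\Phi(L)\le\Phi(5)+\sum\alpha_m$, which gives (a). The centered subgradients give $Eh\ge0$. Hence $Ef\ge g$, which gives (b).

Suppose that the highest stage in the sample is $m$. Let $F$ be obtained from $E^\nu f$ by deleting the $G_l$ with $l>m$ and the terms of $g$ beyond $J_m$. Then $F\le E^\nu f$, and $F$ depends only on the coordinates of $X_m$. It is coercive on $X_m$, so it has a minimizer $x\in X_m$.

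From $F(x)\le F(0)=0$ we get $x\in B_l$ for every $l>m$. So the deleted $G_l$ are nonpositive at $x$, and $E^\nu f(x)=F(x)$. Thus any minimizer of $F$ on $X_m$ minimizes $E^\nu f$. Strict convexity gives uniqueness, and (c) follows.

*Step 6: successful stages.* By the Borel–Cantelli lemma, almost surely the following hold for all large $m$:

* (4.2) is valid;
* the first $T$ observations of stage $m$ have distinct labels and arrive in $(\tau_m,N_m]$;
* no observation of a later stage arrives by time $N_m$.

Here we used $\tau_m\alpha_m\le2^{-m}$, Markov's inequality for the $T$-th arrival time, and $\tau_l>N_m$ for $l>m$.

Call stage $m$ *successful* if its first $4d$ shocks are

$$(1,+),(1,-),(1,-),(1,+),\ \dots,\ (d,+),(d,-),(d,-),(d,+),$$

and each of their waiting times, counted in observations of that stage, lies in $(D,2D]$. A waiting time does so with probability $(1-1/D)^D-(1-1/D)^{2D}>1/6$. So success has probability at least $(12d)^{-4d}$, a bound that depends only on the task.

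The subsequences of observations belonging to different stages are independent. Hence, almost surely, every task has infinitely many successful stages at which the three properties above hold. Fix such a stage.

*Step 7: the minimizers.* Let $\nu$ be the arrival time of the $i$-th observation of this stage, $i\le T$, and let $S$ be the set of its $i$ labels so far. By Lemma 4.2 and the bound on $\kappa_j$, the point $v_S$ minimizes

$$(4.5)\qquad\frac\varepsilon\nu\sum_{\ell\in S}\chi_\ell(x_{J_m})+\sum_{j\in J_m}\kappa_j\psi(x_j).$$

Suppose first that no shock has occurred in this stage and $n(i)\in Z_0$. By (4.3), $G_l(v_S)\le0$ for $l\le m$. By (4.2), $v_S$ minimizes $O^\nu$. So $v_S$ minimizes each part of $F$, and

$$(4.6)\qquad x^\nu=v_S.$$

Suppose next that the shocks so far consist of opposite pairs and one unmatched shock $(j,s)$, and that $n(i)\in Z_1$ has $sn(i)_j=2R$. Replace $\max\{0,G_1,\dots,G_m\}$ in $F$ by $G_m$. This gives a lower bound for $F$, which by (4.3) is exact at $y+v_S$, where $G_m=c$. Up to a constant, the lower bound is the sum of (4.5) and the following functions, each of which is minimized at $y+v_S$.

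* The function $2\|x-y\|_m+O^\nu(x)$. Indeed, $O^\nu$ is 2-Lipschitz and depends only on old coordinates, so it is 2-Lipschitz for $\|\cdot\|_m$.
* The sum of the terms of the paired shocks. It is nonnegative, and zero when $\|n\|_\infty\le2R$.
* The function $(2c/R)\|n\|_\infty+(H/\nu)(2R-sn_j)^+$. Since $H/\nu\ge2c/R$, it is at least $4c$, with equality at $n(i)$.

Therefore

$$(4.7)\qquad x^\nu=y+v_S.$$

In a successful stage, the state without shocks and each of the $2d$ unmatched states last for at least $D$ consecutive values of $i$. So (4.6) occurs for every point of $Z_0$, and (4.7) for every point of $Z_1$.

Given $V:X\to\mathbb R^k$ with $\|V\|\le1$, apply Lemma 4.1 with $a=Vy$ and with $A$ the restriction of $V$ to the first $d$ basis vectors of $J_m$. The component $\delta e_S$ of $v_S$ contributes at most $\delta$. Hence $|V(x^\nu-y)|\le2\delta$ for some $\nu>\tau_m$. Every task recurs, and the set of $k$-cluster points is norm closed, so (d) follows. □

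**Remark 4.4.** In Hilbert space, $Ef$ can also be made strongly convex, finite and continuous, if the moment condition is imposed only on a subgradient at $0$. Use an orthonormal basis, and add $\alpha_m^{-1}\sum_{j\in J_{m-1}}x_j^2$ to $f$ in each stage $m\ge2$. This adds $\|x\|^2$ to $Ef$.

During stage $m$, the sample average of the new terms is convex and nonnegative, depends only on old coordinates, and vanishes at $0$. Its gradient at $y$ has norm at most $2\|y\|/\alpha_m$. So (b)–(d) are proved as before once the factor $2$ multiplying $\|x-y\|_m$ in $G_m$, and $\|x-y\|$ in (4.3), is replaced by $\lambda=2+2\|y\|/\alpha_m$. Taking $c\ge\lambda(m+\|y\|)$ and $R\ge m$ makes $G_m\le0$ on the ball of radius $m$, which keeps (4.1) finite and continuous.

## 5. Spaces of Trivial Type and the Exact Conditions

We use two classical facts [17; Chapter 13]. A Banach space has nontrivial type if and only if its dual does. A space of trivial type contains, for every $M$, vectors $u_1,\dots,u_M$ in its unit ball with $\|\sum a_\ell u_\ell\|\ge\frac12\sum|a_\ell|$ for all scalars $a_\ell$.

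**Proposition 5.1.** *If $X$ has trivial type, there is a finite continuous convex integrand satisfying (2.1) with $\|\bar u\|\le1$ such that, almost surely, some sequence of minimizers of the $E^\nu f$ has a weak cluster point that does not minimize $Ef$.*

**Proof.** Write $X=\mathbb Ry\oplus Y_0$, with $y\ne0$ and $Y_0$ closed, and let $x_0$ be the coefficient of $y$. We again use stages, with $f(x,\xi)=|x_0|+h(x,\xi)$ and $h=0$ in stage $0$. Before stage $m$ we have a decomposition $X=U\oplus Y_{m-1}$, where $U$ is finite-dimensional and contains $y$, and all functionals used so far vanish on the closed subspace $Y_{m-1}$.

Choose an integer $\tau_m>\tau_{m-1}$, with $\tau_0=0$, so that the following hold with probability at least $1-2^{-m}$. The first $T_{m-1}$ observations of stage $m-1$ arrive by time $\tau_m$, where $T_0=0$. At all times from $\tau_m$ on, the sum of $h$ over the old observations is a nonnegative function. We check below that this is possible.

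Put $\alpha_m=2^{-m-2}/\tau_m$. By the strong law there is $B\ge1$ such that, with probability at least $1-2^{-m}$, the $i$-th observation of stage $m$ arrives by time $Bi$ for every $i$.

Split $Y_{m-1}=\mathbb Re\oplus Y$, with $\|e\|=1/m$ and $Y$ closed. In $X=U\oplus\mathbb Re\oplus Y$, let $t=t(x)$ be the coefficient of $e$, and let $\Pi$ be the projection onto $Y$. Choose $D$ so that any $D$ points in the ball of radius $16B\|\Pi\|$ in $\mathbb R^m$ include two within distance $1/m$. Put

$$N_l=(8D^2)^l,\qquad A_l=8B\Big(1-\frac l{2D}\Big)\quad(0\le l\le D),\qquad T_m=2N_D.$$

Take $M>8BT_m$ so large that $T_m$ uniform labels in $\{1,\dots,M\}$ are distinct with probability at least $1-2^{-m}$.

The space $Y$ has finite codimension, so $Y^*$ has trivial type. Choose $u_1,\dots,u_M\in Y^*$ as above, and set $n_\ell(x)=\langle u_\ell,\Pi x\rangle/\|\Pi\|$. By the Hahn–Banach theorem and reflexivity, for each $S\subset\{1,\dots,M\}$ there is $z(S)\in Y$ with $n(z(S))=1_S$ and $\|z(S)\|\le2\|\Pi\|$. Put $Y_m=Y\cap\ker n$.

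Let $Q'$ be the convex hull of $0$ and the points

$$(t,n)=\big(1,\ A_l(1_S-1_{S'})\big),\qquad1\le l\le D,\quad|S|=N_l,\quad S'\text{ arbitrary}.$$

We call $l$ the *level* of such a generator. Let $Q=\{(x_0,t,n)\mid(t,n)\in Q',\ x_0\ge t\}$. An observation of stage $m$ carries a uniform label $\ell$, and

$$h(x,\xi)=t-n_\ell+B\operatorname{dist}_1\big((x_0,t,n),Q\big).$$

Since $t\ge0$ on $Q$, we have $h\ge-n_\ell$. So $-n_\ell$ is a subgradient of $f$ at $0$, of norm at most $1$.

The mean of $t-n_\ell$ over $\ell$ is positive at every nonzero generator of $Q'$, because $M>8BT_m$. By the strong law, the same is eventually true of its sample mean. These means are 1-Lipschitz for the $\ell_1$ norm. So the conditional mean of $h$ is nonnegative everywhere, and eventually so is its sample mean. This justifies the choice of the $\tau_m$.

It also gives $Ef(y)\ge1>0=Ef(0)$, so $y$ is not optimal. Each $E^\nu f$ is a polyhedral function of finitely many functionals and is bounded below, so it has minimizers.

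By the Borel–Cantelli lemma, almost surely the events above hold for all large $m$, and the first $T_m$ observations of stage $m$ arrive after $\tau_m$ and before any observation of a later stage. Fix such an $m$. Let $S_l$ be the set of labels of its observations numbered $2N_{l-1}+1,\dots,2N_{l-1}+N_l$. For $1\le l<l'\le D$, let $\nu$ be the arrival time of observation number

$$i=2N_{l-1}+N_l+l'\le\Big(1+\frac1{2D}\Big)N_l.$$

These times are distinct. At time $\nu$, all the labels in $S_l$ have been observed, and none of those in $S_{l'}$. We claim that

$$x^\nu=y+e+A_l\big(z(S_l)-z(S_{l'})\big)$$

minimizes $E^\nu f$.

The sum of $h$ over the old observations is nonnegative and vanishes at $x^\nu$. The rest of $\nu E^\nu f$ is

$$\nu|x_0|+it-\sum_{\ell\text{ observed}}n_\ell+iB\operatorname{dist}_1\big((x_0,t,n),Q\big).$$

As $\nu\le iB$, this is bounded below by its minimum over $Q$, which is attained with $x_0=t$ at a generator of $Q'$. Its value at $x^\nu$ is $\nu+i-A_lN_l$, and this is nonpositive because $\nu+i\le2Bi\le4BN_l$. At a generator of level $r$, the value is at least $\nu+i-A_r\min\{i,N_r\}$. For $r<l$ we have $A_rN_r\le2A_lN_{l-1}\le A_lN_l$. For $r>l$ we have $A_ri\le A_lN_l$, since $A_l/A_r\ge1+1/(2D)$. This proves the claim.

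At all other times choose any minimizer. If $V:X\to\mathbb R^k$ has $\|V\|\le1$ and $k\le m$, the choice of $D$ gives $l<l'$ with $8B|V(z(S_l)-z(S_{l'}))|\le1/m$. At the corresponding time, $|V(x^\nu-y)|\le2/m$. So $y$ is a weak cluster point. □

**Theorem 5.2.** *Let $X$ be an infinite-dimensional separable reflexive space, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(t)\ge t$. Let $\mathcal F$ be the class of convex programs satisfying (2.1) with $E\Phi(\|\bar u\|)<\infty$.*

(a) *The statement "with probability one, all weak cluster points of all sequences of minimizers of the $E^\nu f$ minimize $Ef$" holds throughout $\mathcal F$ if and only if $X$ has nontrivial type and, for some $p>1$, $\Phi(t)\ge t^p$ for all large $t$.*

(b) *If $X$ is a Hilbert space and $k\ge4$, the same statement for $k$-cluster points holds throughout $\mathcal F$ if and only if*

$$\liminf_{t\to\infty}\Phi(t)\big/t^{(k-1)/(k-2)}>0.$$

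**Proof.** Sufficiency in both parts is Theorem 3.2. In (a), we first decrease $p$ so that $X^*$ has type $p$.

Necessity in (b) is Theorem 4.3, since $\|\bar u\|\le L$. In (a), nontrivial type is necessary by Proposition 5.1. If $\Phi$ eventually dominates no power $t^p$ with $p>1$, then $K$ contains every $k\ge3$, and Theorem 4.3 gives a weakly dense sequence of minimizers. □

**Remark 5.3.** Two refinements are not settled here. First, for $k=3$, Theorem 4.3 shows that no moment of order below $2$ suffices, and Remark 3.3 shows that (3.3) fails even for bounded data. We do not know whether a second moment suffices for exact minimizers in Hilbert space. Second, the minimizers in Proposition 5.1 are not unique, and the selection uses later observations. The statement in Theorem 5.2 permits this, but we do not know whether type remains necessary for programs with unique sample solutions.
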